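# Identifiability of Active Manifolds with Polynomial Constants under Gaussian Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of active manifolds, including the transfer of error bounds between such a manifold and the ambient space, assumes nondegeneracy and operates in a neighborhood of unspecified size. We bound both the nondegeneracy margin and this neighborhood from below for randomly perturbed problems. Our tool is a growth inequality. After a Gaussian tilt of size $\sigma$, an arbitrary closed function grows away from its minimizer by $t$ times the Bregman distance of any prescribed convex function. The probability of failure is at most $3tw/\sigma$, where $w$ is a Gaussian width. This yields a nondegeneracy margin for every Lipschitz convex regularizer and every differentiable loss. It also yields an explicit modulus of identifiability for polyhedral regularizers, their spectral counterparts, and convex constraints with $C^1$ boundary. For every smooth convex loss, proximal methods therefore find the exact support, face, or rank of the solution in polynomially many iterations, and no error bound is assumed. For least squares, noise in the data can replace the tilt. The bounds have the optimal order for $\ell_1$-regularization.

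**Keywords:** identifiability, nondegeneracy, partial smoothness, error bounds, smoothed analysis

**MSC Classification:** 49J52, 49J53, 90C25, 90C31

## 1 Introduction

Minimizers of a regularized objective $f=g+h$, with smooth loss $g$ and convex regularizer $h$, tend to lie on a low-dimensional manifold $\mathcal M$ of vectors with a given support or matrices with a given rank. *Partial smoothness* and *identifiability* [1–4] explain why algorithms eventually reach this active manifold, after which the problem is smooth. The hypothesis behind these results is the *nondegeneracy condition* $0\in\operatorname{ri}\partial f(\bar x)$ at the minimizer $\bar x$.

Wu, Lee and Xie [5] showed that, under nondegeneracy and $C^1$ partial smoothness, an error bound on $\mathcal M$ is equivalent to an ambient one with the same gauge. A key step is the existence of $\epsilon,\nu,\eta>0$ such that
$$
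\operatorname{dist}(0,\partial f(x))>\eta\quad\text{whenever}\quad x\notin\mathcal M,\ \ \|x-\bar x\|<\epsilon,\ \ f(x)\le f(\bar x)+\nu. \tag{1.1}
$$
These constants come from a compactness argument. They determine the region in which the two error bounds agree, and also how long an algorithm runs before $\mathcal M$ becomes relevant. We are thus led to ask:

> *How large are the constants in (1.1) for a typical problem, and is the active manifold typically identified in polynomial time?*

The literature points in both directions. In the worst case there is no useful bound. For
$$
f(x)=x^4/4-(1-\varepsilon)x+|x|,\qquad 0\le\varepsilon<1,
$$
the proximal gradient method with step $1/3$ and $x_0=1$ reads $x_{j+1}=\max\{0,x_j-(x_j^3+\varepsilon)/3\}$. It needs on the order of $\varepsilon^{-2/3}$ steps to reach $\mathcal M=\{0\}$, and it never does so if $\varepsilon=0$. Accordingly, known bounds on the identification time [6–9] involve a margin at the unknown solution.

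Nondegeneracy is nevertheless generic: it holds after almost every linear perturbation [10, 11]. This says nothing about the size of the margin. The quantitative results we know concern linear programs and matrix games [12–14], the lasso path [15], and linear objectives over $0/1$ vectors [16–18]. They use finitely many bases or vertices together with linear or quadratic data. With a general loss or a curved manifold, no explicit description of the solution is available.

We answer the question for arbitrary losses. Let $g$ be convex with $L$-Lipschitz gradient, and add to $f$ a linear term with independent $N(0,\sigma^2)$ coefficients. We prove that, with probability at least $1-\delta$,
$$
\operatorname{dist}(0,\partial f(x))+2\sqrt{L(f(x)-f(\bar x))}\ \ge\ \rho\min\Big\{\frac12,\frac{\delta\sigma}{6w}\Big\}\qquad\text{for all }x\in\operatorname{dom}f\setminus\mathcal M. \tag{1.2}
$$
The constants $\rho$ and $w$ depend on $h$ alone. Their ratio $w/\rho$ is at most $n$ for the $\ell_1$-norm on $\mathbb R^n$, and at most $m^{3/2}$ for the nuclear norm on $m\times m$ matrices. In particular, *the modulus of identifiability is bounded below independently of the loss*.

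Our proof adapts the Alexandrov–Bakelman–Pucci method, in which a function is touched from below by sliding paraboloids; see [19]. We slide functions with kinks instead. The regularizer itself keeps approximate solutions out of less singular strata. A second function, built from the whole stratification, keeps them out of more singular ones. Since the resulting contact map is discontinuous, we estimate it through finitely many polyhedral cells, a device used by Caravenna and Daneri [20] for the faces of a convex function.

Our contributions are as follows.

- We prove a Bregman growth inequality for arbitrary closed functions, with an asymptotically exact probability bound (Theorem 3.1). It makes generic nondegeneracy quantitative for every Lipschitz convex regularizer, even when the loss is nonconvex (Corollary 3.2).
- We prove (1.2) and a version for nonconvex losses (Theorem 4.4). For least squares, we obtain the same type of estimate from noise in the data, with no added linear term (Theorem 4.5).
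- We verify the hypotheses for all polytope support functions and polytope constraints, for convex sets with $C^1$ boundary, and for sums and spectral lifts (Proposition 5.1).
- We deduce polynomial identification times and an explicit region for the manifold-to-ambient transfer in [5], and we show that the order of (1.2) is optimal for the $\ell_1$-norm (Section 6).

Section 2 fixes notation, and Section 3 develops the growth inequality. Section 4 contains the main results, and Section 5 lists the regularizers they cover. Applications and concluding remarks follow in Sections 6 and 7. The appendix proves Proposition 5.1.

## 2 Notation and Preliminaries

The norm $\|\cdot\|$ is Euclidean, and for matrix variables it is the Frobenius norm. We write $\operatorname{ri}$, $\operatorname{rbd}$ and $\operatorname{par}$ for the relative interior, relative boundary and parallel subspace of a convex set. For $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, put $F_v:=F-\langle v,\cdot\rangle$. If $g$ is differentiable and $h$ is convex, then $\partial(g+h)=\nabla g+\partial h$.

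### 2.1 Gaussian Tilts and Width

Throughout, $v$ has law $\gamma=N(0,\sigma^2I)$. A nonzero mean can be absorbed into $F$. The *Gaussian width* of a bounded set $D$ is
$$
w(D):=\mathbb E\sup_{c\in D}\langle G,c\rangle,\qquad G\sim N(0,I).
$$
It is unchanged by translating $D$ or taking its closed convex hull, and it satisfies
$$
\operatorname{diam}D/\sqrt{2\pi}\le w(D)\le\sqrt n\,\sup_{c\in D}\|c\|. \tag{2.1}
$$
The exceptional events below are projections of Borel sets. They and their Borel images are analytic, hence measurable.

### 2.2 Bregman Distances and Convex Analysis

**Definition 2.1 (Test pair).** A *test pair* on a Borel set $X$ consists of a proper convex function $\psi$ and a bounded Borel map $c:X\to\mathbb R^n$ with $c(x)\in\partial\psi(x)$. Its *width* is $w(c(X))$, and its *Bregman distance* is
$$
D_\psi(x,u):=\psi(x)-\psi(u)-\langle c(u),x-u\rangle\ge0,\qquad x,u\in X.
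$$

The choice of $c$ matters at kinks. If $c(u)$ lies deep inside $\partial\psi(u)$, then $D_\psi(\cdot,u)$ grows linearly in the directions of $\operatorname{par}\partial\psi(u)$.

**Lemma 2.2.** *Let $f=g+h$ with $g$ differentiable, and let $(h,c)$ be a test pair on $\operatorname{dom}h$. Let $\bar x\in\operatorname{dom}h$, $t\in(0,1)$ and $\nu\in(0,\infty]$. If $f(x)-f(\bar x)\ge\min\{\nu,tD_h(x,\bar x)\}$ on $\operatorname{dom}h$, then*
$$
-\nabla g(\bar x)\in t\,c(\bar x)+(1-t)\,\partial h(\bar x).
$$

*Proof.* Fix $z\in\operatorname{dom}h$ and let $x_s=\bar x+s(z-\bar x)$. Since $D_h(x_s,\bar x)\le sD_h(z,\bar x)$, the minimum equals its second argument for small $s>0$. Using convexity of $h$, we get
$$
0\le g(x_s)-g(\bar x)+st\langle c(\bar x),z-\bar x\rangle+s(1-t)(h(z)-h(\bar x)).
$$
Divide by $s$ and let $s\downarrow0$. This shows that $-(\nabla g(\bar x)+tc(\bar x))/(1-t)\in\partial h(\bar x)$. ∎

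We recall two facts from [21]. First, if $g$ is convex with $L$-Lipschitz gradient, then $\operatorname{Id}-\nabla g/L$ is nonexpansive and
$$
\|\nabla g(x)-\nabla g(u)\|^2\le2L\big(g(x)-g(u)-\langle\nabla g(u),x-u\rangle\big). \tag{2.2}
$$
Second, let $f$ be closed and convex with a unique minimizer, and let $x\in\operatorname{dom}f$. The path $s\mapsto\operatorname{prox}_{sf}(x)$, $s\ge0$, is continuous, starts at $x$, and converges to the minimizer. Along it, neither $f$ nor $\operatorname{dist}(0,\partial f)$ exceeds its value at $x$.

## 3 Bregman Growth and Nondegeneracy

The following theorem needs no convexity, smoothness or tameness of $F$, and no relation between $F$ and $\psi$.

**Theorem 3.1 (Bregman growth).** *Let $F$ be proper and closed. Let $(\psi,c)$ be a test pair on $\operatorname{dom}F$ of width at most $w$, with $c(\operatorname{dom}F)$ contained in a ball of radius $r$. For every $t>0$, the following statement holds with probability at least*
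$$
\exp\Big(-\frac{tw}{\sigma}-\frac{t^2r^2}{2\sigma^2}\Big).
$$
*If $F_v$ has a minimizer $\bar x$, then it is the only one, and*
$$
F_v(x)-F_v(\bar x)\ge tD_\psi(x,\bar x)\qquad\forall x\in\operatorname{dom}F. \tag{3.1}
$$
*In particular, the statement fails with probability at most $3tw/\sigma$.*

*Proof.* Subtracting a linear function from $\psi$, we may assume $\|c\|\le r$. We may also replace $\psi$ by $\sup_{u\in\operatorname{dom}F}\{\psi(u)+\langle c(u),\cdot-u\rangle\}$. This function is finite and Lipschitz, agrees with $\psi$ on $\operatorname{dom}F$, and still has the subgradients $c(u)$. Then $H:=F-t\psi$ is closed. For $x,u\in\operatorname{dom}F$ and every $v$,
$$
F_{v+tc(u)}(x)-F_{v+tc(u)}(u)=H_v(x)-H_v(u)+tD_\psi(x,u). \tag{3.2}
$$

**Step 1: The contact map.** Suppose first that $\operatorname{dom}F$ is bounded. Then each $H_v$ attains its minimum, and every minimizer is a subgradient at $v$ of the finite convex function $H^*$. Hence, for almost every $v$, the minimizer is the single point $p(v)=\nabla H^*(v)$. Define
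$$
T(v):=v+tc(p(v)),\qquad J(v):=\exp\Big(-\frac{t\langle v,c(p(v))\rangle}{\sigma^2}-\frac{t^2\|c(p(v))\|^2}{2\sigma^2}\Big).
$$
Thus $J(v)$ is the ratio of the densities of $\gamma$ at $T(v)$ and at $v$. Call a tilt *good* if it satisfies the statement of the theorem. By (3.2), $T(v)$ is good, with minimizer $p(v)$.

**Step 2: A change-of-variables inequality.** We claim that, for every bounded continuous $\varphi\ge0$,
$$
\int\varphi(T(v))J(v)\,d\gamma(v)\le\int\varphi\,d\gamma. \tag{3.3}
$$
Apply Lusin's theorem to the law of $p(v)$. For any $\varepsilon>0$, it gives a compact $K\subseteq\operatorname{dom}F$ such that $c|_K$ is continuous and $\gamma\{p\in K\}\ge1-\varepsilon$. Choose a finite or infinite sequence of distinct points $x_i\in K$ such that the pairs $(x_i,H(x_i))$ are dense in the graph of $H|_K$.

Fix $N$. Let $C_i$ be the open polyhedron of those $v$ for which $x_i$ is the unique minimizer of $H_v$ among the first $N$ points. These cells cover $\mathbb R^n$ up to a null set. Put $p_N=x_i$ on $C_i$, and define $T_N,J_N$ from $p_N$ as in Step 1.

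By (3.2), for every tilt in $C_i+tc(x_i)$, the point $x_i$ is the unique minimizer of the tilted function $F$ among the same points. The translated cells are therefore pairwise disjoint, and
$$
\int\varphi(T_N)J_N\,d\gamma=\sum_i\int_{C_i+tc(x_i)}\varphi\,d\gamma\le\int\varphi\,d\gamma.
$$
For almost every $v$ with $p(v)\in K$, density gives $H_v(p_N(v))\to\min H_v$. Closedness of $H$ and uniqueness of the minimizer then give $p_N(v)\to p(v)$, so $c(p_N(v))\to c(p(v))$. By Fatou's lemma,
$$
\int_{\{p\in K\}}\varphi(T)J\,d\gamma\le\int\varphi\,d\gamma.
$$
Since $J$ is integrable, letting $\varepsilon\downarrow0$ proves (3.3).

**Step 3: The probability bound.** By (3.3), the image of the measure $J\,d\gamma$ under $T$ is dominated by $\gamma$. This image is concentrated on good tilts. Jensen's inequality and $\mathbb E\langle v,c(p(v))\rangle\le\sigma w$ give
$$
\gamma(\text{good})\ge\int J\,d\gamma\ge\exp\Big(\int\log J\,d\gamma\Big)\ge\exp\Big(-\frac{tw}\sigma-\frac{t^2r^2}{2\sigma^2}\Big).
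$$

**Step 4: Unbounded domains.** Apply this bound to the restriction of $F$ to the closed ball of radius $j$, for all large integers $j$. The set of tilts that are good for infinitely many $j$ obeys the same lower bound. If $v$ is such a tilt and $F_v$ has a minimizer, then uniqueness and (3.1) hold on arbitrarily large balls, and hence everywhere.

Finally, (2.1) allows $r=\sqrt{2\pi}\,w$. With $s=tw/\sigma$, the failure probability is at most $\min\{1,s+\pi s^2\}\le3s$. ∎

The choice $\psi=\|\cdot\|^2/2$ on a bounded domain is the classical paraboloid, which we do not use. If $\operatorname{dom}F\subseteq\{0,1\}^n$ and $\psi(x)=\sum_i|x_i-1/2|$, then $D_\psi$ is the Hamming distance, and (3.1) is an isolation lemma of the kind found in [16–18]. The choice $\psi=h$ gives nondegeneracy.

**Corollary 3.2 (Nondegeneracy margin).** *Let $f=g+h$, where $g$ is any differentiable function and $h$ is closed. Let $(h,c)$ be a test pair on $\operatorname{dom}h$ of width at most $w$, and let $t\in(0,1)$. With probability at least $1-3tw/\sigma$, any minimizer $\bar x$ of $f_v$ satisfies*
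$$
v-\nabla g(\bar x)\in t\,c(\bar x)+(1-t)\,\partial h(\bar x).
$$
*Consequently,*
$$
\operatorname{dist}\big(0,\operatorname{rbd}\partial f_v(\bar x)\big)\ge t\operatorname{dist}\big(c(\bar x),\operatorname{rbd}\partial h(\bar x)\big).
$$

*Proof.* The inclusion follows from Theorem 3.1 and Lemma 2.2, applied with $g_v$ in place of $g$. It implies that $v-\nabla g(\bar x)+t(\partial h(\bar x)-c(\bar x))\subseteq\partial h(\bar x)$, which gives the second claim. ∎

For a Lipschitz convex $h$, any Borel selection $c$ is admissible, for example the centroid of $\partial h(x)$. For a norm, one may take $w=\mathbb E\,h(G)$.

## 4 Identifiability with Explicit Constants

A nondegeneracy margin does not by itself give (1.1) with explicit constants, because the minimizer could lie extremely close to the boundary of its own manifold. To treat this, we use two geometric conditions on the regularizer.

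**Definition 4.1 (Graded regularizer).** Let $h$ be closed, and let $(h,c)$ be a test pair on $\operatorname{dom}h$ of width at most $w$. Let $k:\operatorname{dom}h\to\mathbb Z$ be bounded and upper semicontinuous. We call $h$ *graded, with separation $\rho>0$ and width $w$*, if the following hold whenever $k(u)>k(x)$ and $y\in\partial h(x)$.

- **(S1)** For all $z\in\partial h(u)$ and $t\in[0,1]$, we have $\|(1-t)z+tc(u)-y\|\ge\rho t$.
- **(S2)** There is $x'$ with $y\in\partial h(x')$, $k(x')>k(x)$, and $\displaystyle\rho\|x'-x\|\le\frac{D_h(x,u)}{k(u)-k(x)}$.

The *active set* $\mathcal M$ at $\bar x$ is the connected component of $\{k=k(\bar x)\}$ that contains $\bar x$.

The grade $k$ measures how singular a point is. Typically it is the number of zero entries or the corank, and $\mathcal M$ is the usual active manifold. Condition (S1) says that moving a subgradient toward the center $c(u)$ moves it away from all subgradients of lower grade. Condition (S2) says that a nearby higher grade can be reached along a segment on which $h$ is affine. The two conditions are quantitative relatives of the mirror-stratifiability of Fadili, Malick and Peyré [22].

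We now build the second test function. For $\varepsilon\ge0$, raise each supporting affine function of $h$ in proportion to the grade of its contact point:
$$
\psi_\varepsilon(z):=\sup_{u\in\operatorname{dom}h}\big\{h(u)+\langle c(u),z-u\rangle+\varepsilon k(u)\big\}.
$$
The slopes are bounded, and $\psi_\varepsilon\le h+\varepsilon\max k$ on $\operatorname{dom}h$. Hence $\psi_\varepsilon(z)$ is finite and jointly convex in $(z,\varepsilon)$.

For $x\in\operatorname{dom}h$, put $a_\varepsilon(x):=c(x)$ if $\psi_\varepsilon(x)=h(x)+\varepsilon k(x)$. Otherwise, let $a_\varepsilon(x)$ be the least-norm element of $\partial\psi_\varepsilon(x)$. In both cases $a_\varepsilon(x)\in\partial\psi_\varepsilon(x)$. For $\alpha>0$, define
$$
\psi:=\frac1\alpha\int_0^\alpha\psi_\varepsilon\,d\varepsilon,\qquad a:=\frac1\alpha\int_0^\alpha a_\varepsilon\,d\varepsilon. \tag{4.1}
$$
The map $a$ is Borel and takes values in the closed convex hull of $c(\operatorname{dom}h)$. So $(\psi,a)$ is a test pair on $\operatorname{dom}h$ of width at most $w$, whatever the value of $\alpha$.

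**Lemma 4.2.** *For $x\in\operatorname{dom}h$, let*
$$
\varepsilon(x):=\inf_{u:\,k(u)>k(x)}\frac{D_h(x,u)}{k(u)-k(x)},
$$
*with $\inf\emptyset=\infty$. Then $\varepsilon(x)>0$, and*
$$
D_\psi(z,x)\ge\frac{\min\{\varepsilon(x),\alpha\}^2}{2\alpha}\qquad\text{whenever }k(z)>k(x). \tag{4.2}
$$

*Proof.* If $\varepsilon(x)=0$, then (S2) gives points of higher grade converging to $x$. This contradicts upper semicontinuity of $k$.

Let $0\le\varepsilon<\varepsilon(x)$. The term indexed by $u$ in $\psi_\varepsilon(x)$ equals $h(x)-D_h(x,u)+\varepsilon k(u)$, which is at most $h(x)+\varepsilon k(x)$. Thus $\psi_\varepsilon(x)=h(x)+\varepsilon k(x)$ and $a_\varepsilon(x)=c(x)$. Since $\psi_\varepsilon(z)\ge h(z)+\varepsilon k(z)$, we obtain
$$
D_{\psi_\varepsilon}(z,x)\ge D_h(z,x)+\varepsilon\big(k(z)-k(x)\big)\ge\varepsilon.
$$
For all other $\varepsilon$, the left side is nonnegative. Averaging over $[0,\alpha]$ gives (4.2). ∎

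The next proposition is deterministic and serves both perturbation models.

**Proposition 4.3.** *Let $f=g+h$, where $\nabla g$ is $L$-Lipschitz with $L>0$, and $h$ is graded with separation $\rho$. Fix $t\in(0,1)$ and $\nu\ge\rho^2t^2/(4L)$, and define $\psi$ by (4.1) with $\alpha=\rho^2t/(2L)$. Suppose that $f$ has a unique minimizer $\bar x$ and that*
$$
f(x)-f(\bar x)\ge\min\{\nu,tD_\chi(x,\bar x)\}\qquad\text{for all }x\in\operatorname{dom}h\text{ and }\chi\in\{h,\psi\}. \tag{4.3}
$$

*(a) Every $x\in\operatorname{dom}h$ with $k(x)\ne k(\bar x)$ satisfies*
$$
\operatorname{dist}(0,\partial f(x))+2\sqrt{L(f(x)-f(\bar x))}+L\|x-\bar x\|\ge\rho t. \tag{4.4}
$$

*(b) If $g$ is convex, then every $x\in\operatorname{dom}h\setminus\mathcal M$ satisfies*
$$
\operatorname{dist}(0,\partial f(x))+2\sqrt{L(f(x)-f(\bar x))}\ge\rho t. \tag{4.5}
$$

*Proof.* Put $\bar y:=-\nabla g(\bar x)\in\partial h(\bar x)$.

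**Case 1: $k(x)>k(\bar x)$.** We first show that $\bar\varepsilon:=\varepsilon(\bar x)\ge\alpha$. Suppose that $\bar\varepsilon<\alpha$, and take any $\varepsilon'>\bar\varepsilon$. By (S2), there is $x'$ with
$$
\bar y\in\partial h(x'),\qquad k(x')>k(\bar x),\qquad\|x'-\bar x\|\le\varepsilon'/\rho.
$$
As $\bar y$ is a subgradient at both points, $h(x')-h(\bar x)=\langle\bar y,x'-\bar x\rangle$. Hence
$$
f(x')-f(\bar x)=g(x')-g(\bar x)-\langle\nabla g(\bar x),x'-\bar x\rangle\le\frac{L\varepsilon'^2}{2\rho^2}.
$$
On the other hand, $t\bar\varepsilon^2/(2\alpha)\le t\alpha/2\le\nu$, so (4.2) and (4.3) give
$$
f(x')-f(\bar x)\ge\frac{t\bar\varepsilon^2}{2\alpha}=\frac{L\bar\varepsilon^2}{\rho^2}.
$$
Since $\bar\varepsilon>0$, these bounds are incompatible for $\varepsilon'$ close to $\bar\varepsilon$.

Thus $\bar\varepsilon\ge\alpha$. Applying (4.2) and (4.3) at $x$ now yields $f(x)-f(\bar x)\ge t\alpha/2=\rho^2t^2/(4L)$. This proves (4.4) and (4.5) in this case.

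**Case 2: $k(x)<k(\bar x)$.** Lemma 2.2 gives $\bar y\in tc(\bar x)+(1-t)\partial h(\bar x)$. For $\xi\in\partial f(x)$, apply (S1) with $u=\bar x$ and $y=\xi-\nabla g(x)$ to get
$$
\rho t\le\|\bar y-y\|\le\|\xi\|+\|\nabla g(x)-\nabla g(\bar x)\|.
$$
This gives (4.4). If $g$ is convex, then (2.2) and $\bar y\in\partial h(\bar x)$ bound the last term by $\sqrt{2L(f(x)-f(\bar x))}$, which gives (4.5).

To finish (b), suppose that $x\in\operatorname{dom}h$ violates (4.5). Then so does every point on the path $s\mapsto\operatorname{prox}_{sf}(x)$. By the two cases, $k=k(\bar x)$ along this path. The path converges to $\bar x$, so $x\in\mathcal M$. ∎

### 4.1 Main Result: Perturbed *Linear Term*

**Theorem 4.4.** *Let $f=g+h$, where $\nabla g$ is $L$-Lipschitz and $h$ is graded with separation $\rho$ and width $w$. Let $t\in(0,1)$ and $v\sim N(0,\sigma^2I)$. With probability at least $1-6tw/\sigma$, the following holds. If $f_v$ has a minimizer $\bar x$, then it is unique and $f_v$ satisfies Proposition 4.3(a). If $g$ is convex, then $f_v$ also satisfies Proposition 4.3(b).*

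*Proof.* Apply Theorem 3.1 to $F=f$ with the two test pairs $(h,c)$ and $(\psi,a)$, neither of which depends on $v$. Outside an event of probability $6tw/\sigma$, we obtain uniqueness and (4.3) for $f_v=g_v+h$, with $\nu=\infty$. Proposition 4.3 completes the proof. ∎

Taking $t=\min\{1/2,\delta\sigma/(6w)\}$ gives (1.2). Even for nonconvex $g$, part (a) gives (1.1) for the level set $\{k=k(\bar x)\}$, with
$$
\eta=\frac{\rho t}{3},\qquad\epsilon=\frac{\rho t}{3L},\qquad\nu=\frac{\rho^2t^2}{36L}.
$$

### 4.2 Main Result: Perturbed *Data*

In regression, randomness enters through the data and not through a linear term. We reduce this model to Theorem 3.1 by working with one sample and one objective level at a time. No lower bound on the number of samples is needed.

**Theorem 4.5.** *Let $f(x)=\frac12\|Ax-b\|^2+h(x)$, where $h\ge0$ is graded with separation $\rho$ and width $w$. Let $A\in\mathbb R^{N\times n}$ and $b\in\mathbb R^N$ have independent Gaussian entries with arbitrary means and variance $\sigma^2$. Fix $L,V,\kappa>0$ and*
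$$
0<t\le\min\{1/2,\ \kappa\sqrt{L/2}/\rho\}.
$$
*With probability at least $1-20NVwt/(\kappa\sigma)^2$, the following holds. If $\|A\|_{\rm op}^2\le L$ and $f$ has a minimizer $\bar x$ with*
$$
f(\bar x)\le V,\qquad\|A\bar x-b\|_\infty\ge\kappa,
$$
*then $\bar x$ is unique and (4.5) holds for all $x\in\operatorname{dom}h\setminus\mathcal M$.*

*Proof.* By Proposition 4.3, it suffices to obtain uniqueness and (4.3) with $\nu=\kappa^2/8$. Fix $\chi\in\{h,\psi\}$ and one row $(a,\beta)$ of $(A,b)$, and condition on the other rows. Write
$$
f=f_0+\tfrac12e^2,\qquad e(x):=\beta-\langle a,x\rangle,
$$
where $f_0\ge0$ is closed and convex. We bound the probability that $f(\bar x)\le V$ and $e(\bar x)\ge\kappa$, while uniqueness or (4.3) for $\chi$ fails. Call this event $E$.

For a level $m\ge0$, define $q_m:=\sqrt{2(m-f_0)}$ on $\{f_0\le m\}$. Let $F^m:=-q_m$ on this set and $+\infty$ elsewhere. The function $F^m$ is closed and does not depend on $(a,\beta)$.

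**Step 1: Reduction to a tilt.** Suppose that $e(\bar x)\ge\kappa$, and let $m=f(\bar x)$. Then $e\ge0$ on $\{f_0\le m\}$. Otherwise, $e$ would vanish at an interior point of a segment from $\bar x$ into this set. At that point $f=f_0<m$, which is impossible.

Since $f\ge m$, it follows that $e\ge q_m$ on $\{f_0\le m\}$, with equality at $\bar x$. As $F^m_a=e-q_m-\beta$, the point $\bar x$ minimizes $F^m_a$. So does every other minimizer of $f$, because all minimizers have the same residual.

Suppose that the statement of Theorem 3.1 holds for $F^m$, the tilt $a$, the test function $\chi$, and the parameter $4t/\kappa$. Then $\bar x$ is unique, and
$$
e-q_m\ge(4t/\kappa)D_\chi(\cdot,\bar x)\qquad\text{on }\{f_0\le m\}.
$$
Let $f(x)<m+\kappa^2/8$. From $f(x)-m\ge\frac12\|A(x-\bar x)\|^2$ we get $e(x)>\kappa/2$, and therefore $f_0(x)<m$. Thus
$$
f(x)-m=\tfrac12\big(e(x)+q_m(x)\big)\big(e(x)-q_m(x)\big)\ge tD_\chi(x,\bar x),
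$$
which proves (4.3) for $\chi$. Hence, on $E$, the tilt $a$ is exceptional for $F^m$ at the level $m=\min f$.

**Step 2: Integration over the level.** For fixed $a$, the optimal value $m(\beta)$ is the Moreau envelope of a convex function of one variable. It is therefore convex and $C^1$, and $m'(\beta)=e(\bar x)$ whenever a minimizer exists. On the interval $\{m'\ge\kappa\}$, the map $\beta\mapsto m(\beta)$ has a $\kappa^{-1}$-Lipschitz inverse.

The density of $\beta$ is at most $(\sigma\sqrt{2\pi})^{-1}$. Change variables from $(a,\beta)$ to $(a,m)$, and apply Theorem 3.1 for each fixed $m\in[0,V]$. By Fubini's theorem,
$$
\mathbb P(E)\le\frac1{\kappa\sigma\sqrt{2\pi}}\int_0^V\frac{3(4t/\kappa)w}{\sigma}\,dm=\frac{12Vwt}{\sqrt{2\pi}\,\kappa^2\sigma^2}.
$$
The case $e(\bar x)\le-\kappa$ follows by negating $(a,\beta)$. Summing over the $N$ rows, two signs and two test functions gives the result, since $48/\sqrt{2\pi}<20$. ∎

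## 5 Graded Regularizers

For a polytope $P\subset\mathbb R^n$ of positive dimension, let $\omega(P)$ be the smallest nonzero distance from a vertex to the affine hull of a facet. The number of faces does not enter the following bounds.

**Proposition 5.1.**

*(a) The function $\lambda|\cdot|$ on $\mathbb R$, with $\lambda>0$, is graded with $\rho=\lambda$. The indicator of a closed convex set with nonempty interior and $C^1$ boundary is graded with $\rho=1$ and $\|c\|\le1$.*

*(b) The support function of $P$ is graded by $k=\dim\partial h$, with $\rho=\omega(P)/(n+1)^2$ and $c(x)\in P$.*

*(c) The indicator of $P$ is graded by $k=\dim\partial h$, with $\rho=\omega(P)/((n+1)^2\operatorname{diam}P)$ and $\|c\|\le1$.*

*(d) A separable sum of graded functions is graded, with the smallest of their separations.*

*(e) Let $\theta$ be graded. Suppose that $\theta$ and $k$ are invariant, and $c$ is equivariant, under permutations (respectively, signed permutations). Then $\theta$ composed with the eigenvalue map on symmetric matrices (respectively, the singular value map) is graded. The separation and $\sup\|c\|$ are unchanged.*

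The choices of $k$ and $c$ in (b) and (c) respect all symmetries of $P$. Thus (e) covers the spectral and Ky Fan norms, the nuclear-norm ball and the spectrahedron. In (b) and (c), the face $\partial h(x)$ is locally constant on each level set of $k$, so $\mathcal M$ is a single relatively open cone or face. Some standard cases follow.

| Regularizer $h$ | Constant on $\mathcal M$ | $\rho$ | $w$ |
|---|---|---|---|
| $\ell_1$-norm on $\mathbb R^n$, weight $\lambda$ | sign pattern | $\lambda$ | $\lambda n$ |
| group lasso, $q$ disjoint groups of size $p$, weight $\lambda$ | nonzero groups | $\lambda$ | $\lambda q\sqrt p$ |
| nuclear norm on $\mathbb R^{m\times m}$, weight $\lambda$ | rank | $\lambda$ | $\lambda m^{3/2}$ |
| semidefinite constraint of order $m$ | rank | $1$ | $m^{3/2}$ |
| total variation on a graph with $n$ nodes and $q$ edges | signs of the jumps | $(n+1)^{-5/2}$ | $2q$ |
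| $\ell_p$-ball constraint, $1<p<\infty$ | whether it is active | $1$ | $\sqrt n$ |

For total variation, $P$ is the base polytope of the cut function. Its vertices are integral, and its facets are given by inequalities with $0/1$ coefficients and integer right-hand sides. Hence $\omega(P)\ge n^{-1/2}$, and also $w\le\mathbb E\,h(G)\le2q$. The last row is the example of [5], whose active manifold need not be $C^2$.

## 6 Discussion and Application

### 6.1 Identification in Polynomial Time

Let $g$ be convex, with any tilt absorbed into it. Write $x^+:=\operatorname{prox}_{h/L}(x-\nabla g(x)/L)$.

**Corollary 6.1.** *Suppose that the conclusion (4.5) holds, as in Theorem 4.4 or 4.5. Then*
$$
f(x)-f(\bar x)<\frac{\rho^2t^2}{6L}\quad\Longrightarrow\quad x^+\in\mathcal M.
$$
*Let $R=\|x_0-\bar x\|$. The proximal gradient iterates satisfy $x_{j+1}\in\mathcal M$ for all $j>3(LR/(\rho t))^2$. The FISTA iterates satisfy $x_j^+\in\mathcal M$ for all positive $j\ge4LR/(\rho t)$.*

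*Proof.* Let $\Delta$ and $\Delta^+$ be the objective gaps at $x$ and $x^+$. The descent inequality gives $\Delta-\Delta^+\ge\frac L2\|x-x^+\|^2$. The vector
$$
\xi=L(x-x^+)-\nabla g(x)+\nabla g(x^+)
$$
lies in $\partial f(x^+)$. It has norm at most $L\|x-x^+\|$, because $\operatorname{Id}-\nabla g/L$ is nonexpansive. By the Cauchy–Schwarz inequality,
$$
\|\xi\|+2\sqrt{L\Delta^+}\le\sqrt{2L(\Delta-\Delta^+)}+2\sqrt{L\Delta^+}\le\sqrt{6L\Delta}<\rho t.
$$
Hence $x^+\in\mathcal M$. The iteration counts follow from the gap bounds $LR^2/(2j)$ and $2LR^2/(j+1)^2$ of the two methods [23]. ∎

For instance, take the nuclear norm and any smooth convex loss. For small $\sigma$, with probability at least $1-\delta$, the rank of the tilted solution is found by $\lceil24LRm^{3/2}/(\sigma\delta)\rceil$ FISTA iterations and one proximal step.

In the model of Theorem 4.5, let $h$ be one of the first three norms in the table, so that $h\ge\lambda\|\cdot\|$. We then have the following bounds.

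- The optimal value is at most $\|b\|^2/2$, and $\|\bar x\|\le\|b\|^2/(2\lambda)$.
- If $\bar x\ne0$, then $A^\top(b-A\bar x)\in\partial h(\bar x)$ has norm at least $\lambda$. Hence $\|A\bar x-b\|_\infty\ge\lambda/\sqrt{NL}$.
- If $\bar x=0$, the residual is $b$, and $|b_1|\ge\delta\sigma$ except with probability at most $\delta$.

Thus, for $\sigma\le1$ and $x_0=0$, the identification time for these three estimators is polynomial in the dimensions, the norms of the unperturbed data, $\lambda$, $1/\lambda$, $1/\sigma$ and $1/\delta$, with probability at least $1-\delta$.

### 6.2 An Explicit Region for the Transfer of Error Bounds

Suppose again that $g$ is convex and (4.5) holds, and let
$$
U:=\{x:f(x)\le f(\bar x)+\rho^2t^2/(16L)\}.
$$
Then $\operatorname{dist}(0,\partial f)\ge\rho t/2$ on $U\setminus\mathcal M$. On $\mathcal M$, the slope $|\nabla(f|_{\mathcal M})|$ of the restriction is at most $\operatorname{dist}(0,\partial f)$. Therefore a manifold error bound
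$$
\phi(\|x-\bar x\|)\le\theta\,|\nabla(f|_{\mathcal M})|(x),\qquad x\in U\cap\mathcal M,
$$
implies $\phi(\|x-\bar x\|)\le\theta\operatorname{dist}(0,\partial f(x))$ at every $x\in U$ with $\phi(\|x-\bar x\|)\le\theta\rho t/2$. This is the manifold-to-ambient argument of [5], now on an explicit region and without assuming nondegeneracy.

### 6.3 Sharpness in the $\ell_1$ Case

Let $f=\frac12\|\cdot\|^2+\lambda\|\cdot\|_1$, with $\psi=\lambda\|\cdot\|_1$ and $c=\lambda\operatorname{sgn}$. The width is $\lambda n\sqrt{2/\pi}$, and we may take $r=\lambda\sqrt n$. For $t\in(0,1)$, Lemma 2.2 and convexity show that (3.1) holds exactly when no $|v_i|$ lies in $((1-t)\lambda,\lambda]$.

Fix $t$ and $s>0$, and choose $\lambda$ so that $tw/\sigma=s$. As $n\to\infty$, both the probability of (3.1) and the bound of Theorem 3.1 tend to $e^{-s}$. That bound is therefore asymptotically exact at every confidence level.

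Next let $\lambda,\tau\le\sigma/2$. With probability at least $1-e^{-n\tau/(3\sigma)}$, some $|v_i|$ lies in $(\lambda,\lambda+\tau]$. Setting the corresponding coordinate of $\bar x$ to zero gives a point outside $\mathcal M$ at which the left side of (1.2) is at most $(1+\sqrt2)\tau$. So, for small $\delta$, the order $\delta\sigma/n$ in (1.2) cannot be improved.

## 7 Conclusion

We have shown that Gaussian perturbation makes the constants of identifiability explicit, with a dependence on the loss only through its smoothness constant. For the standard regularizers they are inverse polynomial, so proximal methods identify the active manifold in polynomial time. The conclusions concern the perturbed problem, and the example in Section 1 shows that some perturbation is needed. Our nondegeneracy bound covers all Lipschitz convex regularizers, whereas exact identification uses a grading. We have not established one for isotropic total variation or overlapping groups. These regularizers, and primal–dual methods, remain to be studied.

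## Appendix A Proofs of Results in Section 5

We prove Proposition 5.1. Throughout, $k(u)>k(x)$ and $y\in\partial h(x)$.

We use the following standard property of centroids [24]. If $\ell$ is affine and nonnegative on a polytope $Q\subset\mathbb R^n$, then
$$
\ell(\operatorname{centroid}Q)\ge\frac{\max_Q\ell}{n+1}. \tag{A.1}
$$
For the $j$th facet of $P$, let $a_j\in\operatorname{par}P$ be its outer unit normal, and put $s_j(p):=\max_P\langle a_j,\cdot\rangle-\langle a_j,p\rangle$. At a vertex of $P$, this slack is either zero or at least $\omega:=\omega(P)$.

### A.1 Proof of Part (a)

For $\lambda|\cdot|$, let $k(0)=1$, let $k=0$ elsewhere, and let $c=\lambda\operatorname{sgn}$. Then $u=0$ and $|y|=\lambda$, so (S1) holds. Since $D_h(x,0)=\lambda|x|$, (S2) holds with $x'=0$.

For the indicator, let $k=1$ and $c$ be the outer unit normal on the boundary. In the interior, let $k=0$ and $c=0$. Then $y=0$ and $\partial h(u)=\mathbb R_+c(u)$, which gives (S1). The quantity $D_h(x,u)=\langle c(u),u-x\rangle$ is the distance from $x$ to the supporting hyperplane at $u$. Hence (S2) holds with $x'$ a nearest boundary point.

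### A.2 Proof of Part (b)

Let $c(x)$ be the centroid of the face $\partial h(x)$. Nearby points expose subfaces, so $k$ is upper semicontinuous.

Since $\partial h(u)\not\subseteq\partial h(x)$, some facet $j$ contains $\partial h(x)$ but not $\partial h(u)$. Then $s_j(y)=0$, while (A.1) gives
$$
s_j\big((1-t)z+tc(u)\big)\ge\frac{t\omega}{n+1}.
$$
As $s_j$ is $1$-Lipschitz, (S1) follows.

For (S2), take a vertex $b$ of $\partial h(u)$ outside $\partial h(x)$. Write $x=x^\perp+\sum_i\lambda_ia_i$, where $x^\perp\perp\operatorname{par}P$, $\lambda_i\ge0$, and $i$ ranges over the facets containing $\partial h(x)$. Applying (A.1) to $p\mapsto h(x)-\langle p,x\rangle$ on $\partial h(u)$ gives
$$
(n+1)D_h(x,u)\ge h(x)-\langle b,x\rangle=\sum_i\lambda_is_i(b).
$$
Obtain $x'$ from $x$ by deleting the terms with $s_i(b)>0$. Then $\partial h(x')$ contains both $\partial h(x)$ and $b$, so $k(x')>k(x)$. Moreover, $\|x'-x\|\le(n+1)D_h(x,u)/\omega$. Since $k(u)-k(x)\le n$, (S2) holds.

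### A.3 Proof of Part (c)

Let $c(x)$ be the centroid of $\operatorname{conv}\{a_j:s_j(x)=0\}$, and let $c(x)=0$ on $\operatorname{ri}P$. Let $P_x$ be the smallest face containing $x$. Then $k(x)=n-\dim P_x$ is upper semicontinuous.

As $\dim P_x>\dim P_u$, some facet $j$ contains $P_u$ but not $P_x$. By (A.1),
$$
\langle c(u),u-p\rangle\ge\frac{s_j(p)}{n+1}\qquad\forall p\in P. \tag{A.2}
$$
Choose a vertex $b$ of $P_x$ with $s_j(b)\ge\omega$. Then $\langle y,b-u\rangle\ge0$, whereas $\langle(1-t)z+tc(u),b-u\rangle\le-t\omega/(n+1)$. Since $\|b-u\|\le\operatorname{diam}P$, this gives (S1).

For (S2), write $x$ as a convex combination of vertices of $P_x$. Let $\mu$ be the total weight of the vertices with $s_j>0$. By (A.2),
$$
\mu\omega\le s_j(x)\le(n+1)D_h(x,u).
$$
If $\mu<1$, let $x'$ be the normalized combination of the remaining vertices. If $\mu=1$, let $x'$ be any vertex of $P_x$. In both cases $x'$ lies in a proper face of $P_x$, so $y\in\partial h(x')$ and $k(x')>k(x)$. Also $\|x'-x\|\le\mu\operatorname{diam}P$. Together with $k(u)-k(x)\le n$, this proves (S2).

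### A.4 Proof of Part (d)

Add the grades and concatenate the maps $c$. Let $d_i=k_i(u_i)-k_i(x_i)$. The block Bregman distances are nonnegative, and $\sum_{d_i>0}d_i\ge k(u)-k(x)$. Hence some block with $d_i>0$ satisfies
$$
\frac{D_{h_i}(x_i,u_i)}{d_i}\le\frac{D_h(x,u)}{k(u)-k(x)}.
$$
Apply (S1) and (S2) in that block, leaving the other blocks of $x$ unchanged.

### A.5 Proof of Part (e)

Let $\Pi$ be the group of permutations or signed permutations. Write $Q[x]$ for $Q\operatorname{Diag}(x)Q^\top$ in the symmetric case, and for $Q_1\operatorname{Diag}(x)Q_2^\top$ in the rectangular case, with orthogonal factors.

By [25, 26], the lift $h$ is closed and convex, and the graph of $\partial h$ consists of the pairs $(Q[x],Q[y])$ with $y\in\partial\theta(x)$. The trace inequalities of Fan and von Neumann give
$$
\langle Q[x],Q'[y]\rangle\le\max_{\pi\in\Pi}\langle x,\pi y\rangle,\qquad\|Q[x]-Q'[y]\|\ge\min_{\pi\in\Pi}\|x-\pi y\|. \tag{A.3}
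$$
Set $k(Q[x]):=k(x)$ and $c(Q[x]):=Q[c(x)]$. Invariance and equivariance make these maps independent of the decomposition. The first is upper semicontinuous and the second is Borel.

Let $(X,Y)=(Q[x],Q[y])$ and $(U,Z)=(Q'[u],Q'[z])$ lie in the graph of $\partial h$, with $k(U)>k(X)$. By (A.3), for some $\pi\in\Pi$,
$$
\|(1-t)Z+tc(U)-Y\|\ge\|(1-t)z+tc(u)-\pi y\|.
$$
The right side is at least $\rho t$, because $\pi y\in\partial\theta(\pi x)$ and $k(\pi x)<k(u)$. This proves (S1).

Again by (A.3) and equivariance, $D_h(X,U)\ge D_\theta(x,\pi u)$ for some $\pi\in\Pi$. Apply (S2) for $\theta$ to the points $x$ and $\pi u$ and the subgradient $y$, obtaining $x'$. Then $X'=Q[x']$ satisfies (S2) for $h$. ∎
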